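# The k-Cardinality Tree Problem with Arbitrary Integer Node and Edge Weights Is Fixed-Parameter Tractable in the Number of Troughs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-cardinality tree problem asks for a lightest tree with exactly $k$ edges in a weighted graph. Blum and Ehrgott solved the node-weighted problem on graphs with a single trough (local minimum of the weights), and suggested that the number of troughs explains the difficulty of an instance. We prove that the problem is fixed-parameter tractable in this number. A graph with $n$ nodes and $t$ troughs can be handled deterministically with $t!\,n^{O(1)}$ arithmetic operations, for every $k$ and for integer weights of any size. The result allows weights on nodes and edges simultaneously. In particular it covers the edge-weighted problem, k-MST, where for distinct weights $t$ is the number of mutual nearest neighbour pairs. The main tool is an elimination procedure that reduces any list of partial solutions to polynomial size, when solutions may be padded to the required cardinality with the cheapest unused elements.

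## 1 Introduction and Mathematical Formulation

### 1.1 The Problem

Let $G=(V,E)$ be a simple graph on $n$ nodes, with node weights $w:V\to\mathbb Z$ and edge weights $c:E\to\mathbb Z$ given in binary. Write $\mathcal T_k$ for the set of subtrees of $G$ with exactly $k$ edges. We study the problem

$$\min_{T\in\mathcal T_k} f(T),\qquad f(T):=\sum_{v\in V(T)}w(v)+\sum_{e\in E(T)}c(e). \tag{1}$$

The case $c=0$ is the node-weighted k-cardinality tree problem, which arises in oil-field leasing [3], [12]. The case $w=0$ is the edge-weighted problem, also known as k-MST. Components can be treated separately, so we assume that $G$ is connected and $1\le k\le n-1$.

### 1.2 NP-Hardness

Both cases are NP-hard, see [8], [16] for edge weights and [7], [12] for node weights. The node-weighted problem remains hard on grid graphs [17], and the edge-weighted problem on complete graphs with three distinct weights [16]. Most known polynomial cases restrict the graph, for example to trees [7] or to bounded tree-width [16].

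### 1.3 Algorithms

The edge-weighted problem has a 2-approximation [10], and a ratio below 2 has recently been announced [18]. For node weights a constant ratio is known on planar graphs [4].

Among exact methods, colour coding [1] takes time $2^{O(k)}$ times a polynomial. Hajiaghayi and Mittal [11] obtain a running time subexponential in $n$ for weights of at most $n^{1-\delta}$ bits, building on the announced refutations of the Exponential Time Hypothesis. Neither bound is polynomial when $k$ is a constant fraction of $n$.

### 1.4 Troughs

Blum and Ehrgott [3] considered the landscape formed by the node weights. They call a connected set of nodes of equal weight a trough if all its neighbours are heavier, and they prove that the greedy algorithm is exact when there is only one. They also use the number of troughs to explain why their heuristics do better on dense graphs than on grids. This raises the question whether few troughs really make the problem tractable. We know of no published polynomial algorithm even for two troughs.

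We extend the notion of a trough to problem (1) and prove the following (Theorem 2).

> *Problem (1) on a graph with $t$ troughs can be solved by a deterministic algorithm with $t!\,n^{O(1)}$ arithmetic operations on numbers of polynomial length.*

The exponent of $n$ is an absolute constant, and the bound does not depend on $k$ or on the size of the weights. So the problem is strongly polynomial up to $t=O(\log n/\log\log n)$.

An optimal tree consists of a skeleton with at most $t$ leaves, padded with cheap nodes. It is natural to build the skeleton by the Steiner tree recursion of Dreyfus and Wagner [5], in the form given in [6]. The cardinality constraint obstructs this. If part of the skeleton is replaced by a lighter part of the same size, the new part may overlap the rest. The union is then too small, and the nodes needed to fill it up may be expensive. So it is not enough to store the lightest partial solution.

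The usual remedy is to store a representative family [14], [9]. Families that preserve disjointness can be exponentially large in the size of the solution. We show that $O(n^3)$ partial solutions suffice when overlaps can be compensated by padding, and that they can be found in strongly polynomial time (Theorem 1). This is the main new ingredient. Its proof uses the familiar threshold formula for sums of smallest or largest elements, see [15], [2]. As in the counting of minimum cuts in [13], the bound on the size comes from a procedure that returns each relevant object with large probability.

Section 2 describes the structure imposed by the troughs. Section 3, which does not refer to graphs, contains the elimination procedure. The algorithm for (1) is given in Section 4, and Section 5 lists some consequences.

## 2 Troughs and Basins

**Definition 1** *The **descent digraph** has node set $V$ and an arc $v\to u$ whenever $[v,u]$ is a lightest edge at $v$ and $w(u)\le w(v)$. A **trough** is a strongly connected component of this digraph that no arc leaves. The number of troughs is denoted by $t$.*

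For $c=0$ these are the troughs of [3]. For $w=0$, the lightest edges at the nodes of a trough form a connected set of edges of equal weight, all of whose adjacent edges are heavier. Conversely, the nodes of any such edge set form a trough. If the edge weights are also distinct, the troughs are therefore the pairs of mutual nearest neighbours. In that case $t$ is the number of components after the first round of Borůvka's spanning tree algorithm.

### 2.1 Basins and Prices

Choose one node in each trough and call it a *bottom*. Every node can reach a bottom in the descent digraph. A backward breadth-first search from the bottoms gives every other node $v$ a successor $\pi(v)$ with $v\to\pi(v)$. The edges $[v,\pi(v)]$ form a spanning forest $F$ with $t$ components, each rooted at a bottom. Their node sets $Q_1,\dots,Q_t$ are the *basins*.

To remove ties, number the edges $e_1,\dots,e_{|E|}$, beginning with those of $F$ in order of increasing depth, and add $5^{\,i-|E|-1}$ to $c(e_i)$. The edge $[v,\pi(v)]$ has the smallest number among the edges at $v$, so it remains a lightest edge at $v$. A multiset of edges with multiplicities at most 4 receives a total perturbation below 1, and it is determined by the fractional part of its weight. Hence the perturbed instance has a unique optimal tree $T^*$, which is also optimal for the original weights. From now on $c$ and $f$ refer to the perturbed weights. The basins are kept as they are.

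We regard every edge of $G$ as a pair of opposite arcs. The arc $(u,v)$ has *head* $v$. Its cost and the *price* of a node are defined by

$$\operatorname{cost}(u,v):=c([u,v])+w(v),\qquad p(v):=\min_{u:[u,v]\in E}\operatorname{cost}(u,v).$$

An *arborescence* is a tree directed away from its root. An arborescence $K$ with root $r$ has weight $w(r)+\operatorname{cost}(K)$.

Sort each basin by nondecreasing price, breaking ties by increasing depth in $F$. The position of a node in its basin is its *rank*.

**Lemma 1** *If $v$ is not a bottom, then $\operatorname{cost}(\pi(v),v)=p(v)$ and $\operatorname{cost}(v,\pi(v))\le p(v)$. Bottoms have rank 1, and the first $s$ nodes of a basin span a subtree of $F$.*

**Proof:**

The equation holds because $[v,\pi(v)]$ is a lightest edge at $v$. The inequality follows from $w(\pi(v))\le w(v)$. It implies $p(\pi(v))\le p(v)$, so $\pi(v)$ has smaller rank than $v$. This gives the remaining claims. □

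### 2.2 Patterns

A tree may pass through a basin without reaching its bottom. Guessing its lowest node in every basin would take $n^{O(t)}$ trials. It will be enough to guess the rank of that node within a factor of two. We divide each basin into *layers*, consisting of the nodes with ranks

$$\{1\},\ \{2\},\ \{3,4\},\ \{5,\dots,8\},\ \dots$$

The last layer may be incomplete.

**Definition 2** *A **pattern** consists of a nonempty set $I\subseteq\{1,\dots,t\}$, a layer $Y_b$ of $Q_b$ for each $b\in I$, and a node $r$ in one of these layers. It determines two disjoint sets:*

- *$Z$ is the union of those layers $Y_b$ that are not the first layer of their basin.*
- *$\Phi$ consists of the nodes outside $Z\cup\{r\}$ that lie in $Y_b$ or in a later layer of $Q_b$, for some $b\in I$.*

The nodes of $\Phi$ will be available for padding. The nodes of $Z$ will not, but they may be counted twice, because there are enough unused nodes below them.

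**Definition 3** *Fix a pattern. Let $D$ be a multiset of $k$ arcs, and let $M$ be the multiset consisting of $r$ and the heads of these arcs. We call $D$ **admissible** if:*

*i) All members of $M$ lie in $Z\cup\Phi\cup\{r\}$. Nodes of $Z$ occur at most twice and all other nodes at most once.*

*ii) $D$ contains an arborescence $K$ with root $r$ such that, for every $v\in M$, some node of $K$ lies in the basin of $v$ and has rank at most that of $v$.*

Suppose that $K$ meets every layer $Y_b$, $b\in I$. Then the requirement in ii) holds for all $v\in V(K)\cup\Phi$. Moreover $K$ contains all bottoms in $\Phi$, so $\pi$ is defined on $\Phi\setminus V(K)$.

**Lemma 2** *Given an admissible $D$ and its arborescence $K$, a k-cardinality tree of weight at most $w(r)+\operatorname{cost}(D)$ can be constructed in polynomial time. If $w(r)+\operatorname{cost}(D)\le f(T^*)$, then the edges underlying $D$, counted with multiplicity, are exactly the edges of $T^*$.*

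**Proof:**

We first check that $M$ has at most $s$ members among the first $s$ nodes of any basin $Q_b$, $b\in I$. This is clear if $Y_b$ is the first layer. Otherwise $Y_b$ consists of the nodes with ranks in $(2^d,2^{d+1}]$ for some $d\ge0$. For $s\le2^d$ there are no members. For $2^d<s\le2^{d+1}$ there are at most $2(s-2^d)\le s$. Every further rank contributes at most one.

Start with the tree $K$ and process the other arcs of $D$ in order of nondecreasing rank of their heads. For each arc we add one node from the basin of its head.

Suppose the current arc has head $v$, of rank $s$ in $Q_b$, and let $Q$ be the set of the first $s$ nodes of $Q_b$. By ii), the current tree meets $Q$. The nodes of $K$ in $Q$, the arcs already processed with heads in $Q_b$, and the current arc account for different members of $M$ in $Q$. So the current tree has at most $s-1$ nodes in $Q$. By Lemma 1, some edge $[x,\pi(x)]$ inside $Q$ has exactly one end in the tree. Adding this edge and its other end costs at most $p(x)\le p(v)$, which is at most the cost of the current arc. This proves the first claim.

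Under the hypothesis of the second claim, the optimality of $T^*$ now gives $w(r)+\operatorname{cost}(D)=f(T^*)$. By i), every edge underlies at most four arcs of $D$. Comparing fractional parts completes the proof. □

The optimal tree defines a pattern. Let $I$ index the basins met by $T^*$. For $b\in I$ let $a_b$ be the node of $T^*$ of least rank in $Q_b$, and let $Y_b$ be its layer. Take one of the $a_b$ as $r$. We call this the *optimal pattern*. All nodes of $T^*$ then lie in $Z\cup\Phi\cup\{r\}$.

Direct $T^*$ away from $r$. The union $K^*$ of its paths from $r$ to the nodes $a_b$ is the *skeleton* of $T^*$.

**Lemma 3** *For the optimal pattern, $V(T^*)\setminus V(K^*)\subseteq\Phi$.*

**Proof:**

Otherwise some $v\in V(T^*)\setminus V(K^*)$ lies in a layer $Y_b\subseteq Z$. Then $a_b$ is not a bottom, and $p(a_b)\le p(v)$. In $T^*$, replace the arc entering $v$ by $(\pi(a_b),a_b)$. The resulting multiset is admissible with $K=K^*$, and its cost is no larger. By Lemma 2 the edge $[\pi(a_b),a_b]$ belongs to $T^*$. This contradicts the choice of $a_b$. □

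## 3 An Elimination Algorithm for Partial Solutions

In this section $\Phi$ is any set of at most $n$ elements with rational prices $p$. We write $p(S)$ for the total price of a set $S$, and $x^+$ for $\max\{x,0\}$.

We are given $N$ *candidates* $(A_i,o_i)$, each consisting of a set $A_i\subseteq\Phi$ and a rational offset $o_i$. For $B\subseteq\Phi$ and an integer $q$, put

$$\operatorname{val}_i(B,q):=o_i+\min\{p(S): A_i\cup B\subseteq S\subseteq\Phi,\ |S|=q\},$$

where $\min\emptyset=\infty$. Fix an order of $\Phi$ by nondecreasing price. A finite minimum is attained by the *greedy completion*, which adds to $A_i\cup B$ the first $q-|A_i\cup B|$ missing elements.

**Definition 4** *An index $j$ is **essential** if there are $B$ and $q$ such that $A_j\cap B=\emptyset$, the value $\operatorname{val}_j(B,q)$ is finite, and $\operatorname{val}_j(B,q)<\operatorname{val}_i(B,q)$ for all $i\ne j$.*

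The set $B$ stands for the unknown remainder of a solution. The competitors of $j$ are allowed to overlap it. Our task is to keep all essential indices without knowing $B$.

### 3.1 The Normalized Case

We begin with a ground set $U$ of at most $n$ elements, prices $\omega\ge0$, and sets $A_i\subseteq U$ of equal size. Let $u_1>\dots>u_R>0$ be the distinct positive prices. Put $x_0:=0$ and $U_0:=\emptyset$, and for $1\le s\le R$ put

$$x_s:=1/u_s,\qquad U_s:=\{v\in U:\omega(v)\ge u_s\}.$$

For $0\le s\le R$ let

$$W_i(s):=o_i+\omega(A_i\cap U_s).$$

The following algorithm uncovers the elements from the most expensive downwards. In each round it charges the candidates for lagging behind the best survivor.

- **INPUT:** Candidates $(A_i,o_i)$ and a tolerance $\tau\ge0$
- Make every index a survivor with charge 0
- **FOR** $s=0,\dots,R-1$ **DO**
  - $W_{\min}:=\min\{W_i(s): i\text{ is a survivor}\}$
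  - Add $(x_{s+1}-x_s)(W_i(s)-W_{\min})$ to the charge of every survivor $i$
  - Delete all survivors whose charge exceeds $\tau$
- **OUTPUT:** The first survivor $i$ with minimal $W_i(R)$

Algorithm 3.1: Elimination-Algorithm

A survivor attaining $W_{\min}$ is not charged in that round, so there is always an output.

For the next two lemmas we fix an index $j$ and a set $B\subseteq U\setminus A_j$. We put $q:=|A_j|+|B|$ and $H:=U\setminus(A_j\cup B)$, and we assume:

$$\operatorname{val}_j(B,q)<\operatorname{val}_i(B,q)\text{ for all }i\ne j,\quad\text{and }H\text{ contains an element of price }0. \tag{2}$$

Define

$$g_i(s):=\sum_{\sigma<s}(x_{\sigma+1}-x_\sigma)\bigl(W_i(\sigma)-W_j(\sigma)\bigr),\qquad \beta_s:=\sum_{v\in H}(1-x_s\omega(v))^+.$$

If $i$ and $j$ both take part in the first $s$ rounds, then $g_i(s)$ is the charge of $i$ minus the charge of $j$ after these rounds. Summing separately for each element gives

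$$g_i(s)=x_s(o_i-o_j)+\sum_{v\in A_i}(x_s\omega(v)-1)^+-\sum_{v\in A_j}(x_s\omega(v)-1)^+. \tag{3}$$

We also have

$$\beta_0=|H|\le n,\qquad \beta_R\ge1,\qquad \beta_s-\beta_{s+1}=(x_{s+1}-x_s)\,\omega(H\setminus U_s). \tag{4}$$

The bound $\beta_R\ge1$ comes from the element of price 0. Finally, let

$$C_s:=\{i: g_i(\sigma)\le\beta_\sigma\text{ for all }\sigma\le s\}.$$

The set $C_0$ contains all indices, and $j\in C_s$ for every $s$. The first lemma limits the lead that a member of $C_s$ can have over $j$.

**Lemma 4** *Assume (2). If $0\le s\le R$ and $i\in C_s\setminus\{j\}$, then*

$$W_j(s)-W_i(s)<\omega(H\setminus U_s).$$

**Proof:**

Let $S^*:=A_j\cup B=U\setminus H$. Let $S$ be the greedy completion of $A_i\cup B$, which exists because $|A_i|=|A_j|$. We claim that the completion adds no element of $U_s$.

Otherwise the largest price of an added element is $\theta=u_\sigma$ for some $1\le\sigma\le s$. Then $S$ contains all elements cheaper than $\theta$, and its elements of price above $\theta$ lie in $A_i\cup B$. Write $d(X):=\sum_{v\in X}(\omega(v)-\theta)^+$. We obtain

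$$\omega(S)-q\theta\le d(A_i)+d(B)-\sum_{v\in U}(\theta-\omega(v))^+,$$

$$\omega(S^*)-q\theta= d(A_j)+d(B)-\sum_{v\in U\setminus H}(\theta-\omega(v))^+.$$

Subtracting and using (3) yields

$$\operatorname{val}_i(B,q)-\operatorname{val}_j(B,q)\le\theta\,\bigl(g_i(\sigma)-\beta_\sigma\bigr)\le0,$$

contrary to (2). This proves the claim.

Thus $S\cap U_s\subseteq A_i\cup B$. Since prices are nonnegative,

$$\operatorname{val}_i(B,q)\le W_i(s)+\omega(B\cap U_s)+\omega(U\setminus U_s).$$

On the other hand,

$$\operatorname{val}_j(B,q)= W_j(s)+\omega(B\cap U_s)+\omega(U\setminus U_s)-\omega(H\setminus U_s).$$

The lemma now follows from (2). □

By tracing the algorithm backwards, we show that many tolerances lead to $j$.

**Lemma 5** *Assume (2). There are at most $nN+1$ disjoint intervals in $[0,n]$, of total length 1, such that Algorithm 3.1 returns $j$ for every $\tau$ in these intervals.*

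**Proof:**

For $s=0,\dots,R$ we construct a map $P_s:[0,\beta_s]\to[0,\beta_0]$ with two properties.

(a) $P_s(y)-y$ is nondecreasing in $y$ and takes at most $sN+1$ values.

(b) For $\tau=P_s(y)$, the survivors after $s$ rounds are exactly $\{i\in C_s:g_i(s)\le y\}$, and $j$ has charge $\tau-y$.

For $s=0$ take the identity. Suppose that $P_s$ has been constructed for some $s<R$. Put $\Delta_i:=g_i(s+1)-g_i(s)$. Then $\Delta_j=0$, and Lemma 4 and (4) give

$$\Delta_i\ge\beta_{s+1}-\beta_s\qquad\text{for all } i\in C_s.$$

Given $y'\in[0,\beta_{s+1}]$, define

$$J':=\{i\in C_s:g_i(s+1)\le y'\},\qquad \delta:=\min_{i\in J'}\Delta_i,\qquad y:=y'-\delta.$$

Since $j\in J'$, we have $\beta_{s+1}-\beta_s\le\delta\le0$. Hence $y\in[0,\beta_s]$, and we may set $P_{s+1}(y'):=P_s(y)$.

As $y'$ increases, $J'$ grows. So $-\delta$ is a nondecreasing function of $y'$ with at most $N$ values, and $y$ increases with $y'$. Therefore

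$$P_{s+1}(y')-y'=(P_s(y)-y)+(-\delta)$$

is a sum of two nondecreasing functions with at most $sN+1$ and $N$ values. It takes at most $(s+1)N$ values, which proves (a).

For (b), run the algorithm with $\tau=P_s(y)$. By induction, the survivors after $s$ rounds form the set $J:=\{i\in C_s:g_i(s)\le y\}$. For $i\in J'$ we have

$$g_i(s)=g_i(s+1)-\Delta_i\le y'-\delta=y,$$

so $J'\subseteq J$. For $i\in J\setminus J'$ we have $\Delta_i>y'-y=\delta$. It follows that $\min_{i\in J}\Delta_i=\delta$.

The next round therefore adds $-\delta$ to the charge of $j$, which becomes $\tau-y'$. The charge of any $i\in J$ becomes $\tau-y'+g_i(s+1)$. So exactly the indices in $J'$ survive. Since $y'\le\beta_{s+1}$, we have $J'=\{i\in C_{s+1}:g_i(s+1)\le y'\}$. This proves (b).

Now let $y\in[0,1]\subseteq[0,\beta_R]$ and $\tau=P_R(y)$. By (b), the final survivors include $j$ and lie in $C_R$. Since $\omega(H\setminus U_R)=0$, Lemma 4 gives $W_j(R)<W_i(R)$ for every other survivor $i$. Hence the output is $j$.

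By (a), $P_R$ is strictly increasing, and $[0,1]$ splits into at most $nN+1$ intervals on each of which $P_R$ is a translation. Their images are the required intervals. □

### 3.2 The General Case

**Theorem 1** *Given $N$ candidates on a ground set of at most $n$ elements, one can compute a set of at most $2n^3+1$ indices that contains every essential index. The algorithm is deterministic and uses $(nN)^{O(1)}$ arithmetic operations on numbers of polynomial length.*

**Proof:**

Keep one index of minimal offset. Put $\Gamma:=2(nN+1)$. For every $h\in\Phi$ and every $a\in\{0,\dots,n-1\}$ do the following.

- Let $L$ be the set of elements preceding $h$. Put $U:=\Phi\setminus L$ and $\omega:=p-p(h)$ on $U$.
- Take the candidates $(A_i\setminus L,o_i)$ with $|A_i\setminus L|=a$, if there are any.
- Run Algorithm 3.1 on them for every $\tau\in\{0,1/\Gamma,2/\Gamma,\dots,n\}$.
- Keep the indices that are returned at least $\Gamma/2$ times.

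There are $n\Gamma+1$ runs for each pair $(h,a)$, so at most $2n$ indices are kept for it. Every charge is a sum of at most $n$ rationals of polynomial length. This gives the bounds on size and time.

Let $j$ be essential, with witnesses $B$ and $q$. If $q=|\Phi|$, then $\operatorname{val}_i(B,q)=o_i+p(\Phi)$ for all $i$. So $j$ is the unique index of minimal offset and is kept.

Otherwise let $h$ be the first element outside the greedy completion of $A_j\cup B$. This completion equals $L\cup A_j\cup B$. With $a:=|A_j\setminus L|\le n-1$, we thus have

$$q=|L|+a+|B\setminus L|.$$

If $|A_i\setminus L|=a$, then $|L\cup A_i\cup B|\le q$, so the greedy completion of $A_i\cup B$ contains $L$. Hence $\operatorname{val}_i(B,q)$ equals the value of $i$ in the normalized instance at $(B\setminus L,\,q-|L|)$, plus the constant $p(L)+(q-|L|)\,p(h)$. Moreover $h\notin A_j\cup B$ and $\omega(h)=0$. So (2) holds in the normalized instance.

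An interval of length $\lambda$ contains at least $\lambda\Gamma-1$ multiples of $1/\Gamma$. By Lemma 5, the index $j$ is returned at least $\Gamma-(nN+1)=\Gamma/2$ times, and it is kept. □

## 4 Basin-Tree-Algorithm (BTA)

### 4.1 The Recursion

Fix a pattern. A *piece* is an arborescence on nodes of $Z\cup\Phi\cup\{r\}$ in which $r$ can occur only as the root. For a piece $A$, let $\Phi(A)$ be the set of its non-root nodes in $\Phi$, and let $z(A)$ be the number of its non-root nodes in $Z$. We regard $A$ as the candidate $(\Phi(A),o(A))$, where

$$o(A):=\operatorname{cost}(A)-p(\Phi(A)).$$

A *state* is a tuple $(v,X,\ell,z)$ with $v\in Z\cup\Phi\cup\{r\}$, $X\subseteq I$ and $0\le z\le\ell\le k$. A piece $A$ *fits* this state if it has root $v$ and $\ell$ arcs, satisfies $z(A)=z$, and meets $Y_b$ for every $b\in X$. For each state the algorithm stores a list $\mathcal L(v,X,\ell,z)$ of pieces that fit it.

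- **INPUT:** An instance of (1)
- Compute the basins, perturbed weights, prices and layers
- **FOR** every pattern **DO**
  - **FOR** every state $(v,X,\ell,z)$, in order of increasing $\ell$, **DO**
    - Form the following graphs:
      - if $\ell=0$, the single node $v$
      - every extension of a member of a list $\mathcal L(u,X',\ell-1,z')$, with $X'\subseteq X$, by an arc $(v,u)$
      - every union of members of two lists $\mathcal L(v,X',\ell',z')$ and $\mathcal L(v,X\setminus X',\ell-\ell',z-z')$, with $X'\subseteq X$ and $0<\ell'<\ell$
    - Discard repetitions and all graphs that are not pieces fitting the state
    - Apply Theorem 1 to the remaining pieces, if any, and store those kept in $\mathcal L(v,X,\ell,z)$
  - **FOR** every $K$ in a list $\mathcal L(r,I,\ell,z)$ with $|\Phi\setminus V(K)|\ge k-\ell$ **DO**
    - Let $D$ consist of the arcs of $K$ and the arcs $(\pi(x),x)$ for the $k-\ell$ cheapest nodes $x\in\Phi\setminus V(K)$
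    - Turn $D$ into a k-cardinality tree by Lemma 2
- **OUTPUT:** The lightest k-cardinality tree found

Algorithm 4.1: Basin-Tree-Algorithm (BTA)

The multisets $D$ in the last loop are admissible by the remark after Definition 3.

### 4.2 Correctness and Running Time

A *branch* of the skeleton $K^*$ is a subtree consisting of a node $v$, some (possibly none) of its children in $K^*$, and all descendants of these children in $K^*$. For the optimal pattern every branch is a piece. We show that no branch is eliminated.

**Lemma 6** *Consider the optimal pattern. Let $A$ be a branch with root $v$ and $\ell$ arcs, and let*

$$\{b:a_b\in V(A)\setminus\{v\}\}\subseteq X\subseteq\{b:a_b\in V(A)\}.$$

*Then $A\in\mathcal L(v,X,\ell,z(A))$.*

**Proof:**

We use induction on $\ell$, and first check that $A$ is formed. This is clear for $\ell=0$. If $v$ has exactly one child $u$ in $A$, then $A$ extends the branch $A-v$, and we take $X'=\{b:a_b\in V(A-v)\}$. If $v$ has several children in $A$, then $A$ is the union of two smaller branches $A_1,A_2$ that share only $v$. Here we take $X'=\{b:a_b\in V(A_1)\setminus\{v\}\}$. In both cases the smaller branches are in the required lists by induction. Clearly $A$ fits the state.

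It remains to show that $A$ is essential among the pieces passed to Theorem 1. Let $K_0$ be obtained from $K^*$ by deleting the non-root nodes of $A$. It is an arborescence with root $r$ that contains $v$. Put

$$B:=\Phi(K_0),\qquad q:=k-z(K^*),\qquad \gamma:=w(r)+o(K_0).$$

Then $\Phi(A)\cap B=\emptyset$ and $\Phi(A)\cup B=\Phi(K^*)$. By Lemma 3, the set $S^*:=V(T^*)\cap\Phi$ has $q$ elements, and

$$f(T^*)\ge w(r)+\operatorname{cost}(K^*)+p(S^*\setminus\Phi(K^*))=\gamma+o(A)+p(S^*)\ge\gamma+\operatorname{val}_A(B,q). \tag{5}$$

In particular $\operatorname{val}_A(B,q)$ is finite.

Let $A'$ be any piece that fits the same state and satisfies $\operatorname{val}_{A'}(B,q)\le\operatorname{val}_A(B,q)$. We have to prove that $A'=A$. Let $S$ attain the minimum in $\operatorname{val}_{A'}(B,q)$.

Let $K'$ consist of $K_0$ and those arcs of $A'$ whose heads lie outside $K_0$. Following parents in $A'$ from any of its nodes leads to $K_0$. So $K'$ is an arborescence with root $r$ and node set $V(K_0)\cup V(A')$. It meets every $Y_b$: for $b\in X$ because $A'$ does, and for $b\in I\setminus X$ because $a_b\in V(K_0)$.

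Let $D$ be the multiset consisting of

1. the arcs of $K'$,
2. the arcs of $A'$ with heads in $Z\cap V(K_0)$,
3. the arcs $(\pi(x),x)$ for $x\in S\setminus V(K')$.

Exactly $z(K_0)+z(A')=z(K^*)$ of these arcs have heads in $Z$, and no node of $Z$ is a head more than twice. The other heads are the $q$ nodes of $S$, each occurring once. The node $r$ is not a head. So $D$ has $k$ arcs, and it is admissible with the arborescence $K'$.

The arcs of $A'$ omitted from $D$ are those with heads in $\Phi(A')\cap B$. Each costs at least the price of its head. Hence

$$\begin{aligned}
w(r)+\operatorname{cost}(D)&\le w(r)+\operatorname{cost}(K_0)+\operatorname{cost}(A')-p(\Phi(A')\cap B)+p\bigl(S\setminus(\Phi(A')\cup B)\bigr)\\
&=\gamma+o(A')+p(S)\\
&=\gamma+\operatorname{val}_{A'}(B,q).
\end{aligned}$$

By (5) this is at most $f(T^*)$. Lemma 2 shows that the edges underlying $D$ are those of $T^*$, each occurring once.

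In particular $K'$ is a subtree of $T^*$. An arc of the second kind would join two nodes of $K'$, and would repeat an edge or close a cycle. So there is no such arc, and $z(K')=z(K^*)$. By Lemma 3, $K'$ therefore contains all nodes of $T^*$ in $Z$. It also contains every $a_b\notin Z$, since for such a node $Y_b=\{a_b\}$.

Thus $K'$ contains all the $a_b$, and so it contains $K^*$. It follows that

$$E(A)=E(K^*)\setminus E(K_0)\subseteq E(K')\setminus E(K_0)\subseteq E(A').$$

The pieces $A$ and $A'$ have the same root and the same number of arcs, so $A'=A$. Hence $A$ is essential, and Theorem 1 keeps it. □

**Theorem 2** *Let $G$ be a connected graph with $n$ nodes, arbitrary integer node and edge weights, and $t$ troughs. For every $1\le k\le n-1$, BTA finds a minimum weight k-cardinality tree. It is deterministic and uses*

$$\bigl(7+3\log_2(n/t)\bigr)^t\,n^{O(1)}\ \le\ t!\;n^{O(1)}$$

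*arithmetic operations, on numbers whose length is polynomial in the input size.*

**Proof:**

Consider the optimal pattern. Lemma 6 with $A=K^*$ and $X=I$ shows that $K^*$ lies in a list $\mathcal L(r,I,\ell,z)$. By Lemma 3, the other $k-\ell$ nodes of $T^*$ lie in $\Phi\setminus V(K^*)$. The arcs entering them cost at least their prices. So the multiset $D$ built from $K^*$ satisfies $w(r)+\operatorname{cost}(D)\le f(T^*)$, and Lemma 2 produces an optimal tree.

By Theorem 1 every list has at most $2n^3+1$ members. For a state with set $X$, at most $2^{|X|}n^{O(1)}$ graphs are formed.

To keep the input of Theorem 1 polynomial, we process the subsets $X'\subseteq X$ one at a time. For each $X'$ we add the new pieces to those kept so far, remove repetitions, and apply Theorem 1. A candidate that is essential in a family is essential in every subfamily containing it, so Lemma 6 is unaffected. A state then takes $2^{|X|}n^{O(1)}$ operations, and a pattern takes $3^{|I|}n^{O(1)}$.

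The basin $Q_b$ has $1+\lceil\log_2|Q_b|\rceil$ layers, and there are at most $n$ choices of $r$. Up to a polynomial factor, the sum over all patterns is therefore at most

$$\prod_{b=1}^t\Bigl(1+3\bigl(1+\lceil\log_2|Q_b|\rceil\bigr)\Bigr)\le\prod_{b=1}^t\bigl(7+3\log_2|Q_b|\bigr)\le\bigl(7+3\log_2(n/t)\bigr)^t.$$

The last step uses the inequality of the arithmetic and geometric means, the concavity of the logarithm, and $\sum_b|Q_b|=n$.

Finally, $y^t\le t!\exp(y)$ for all $y\ge0$, and $\exp(7+3\log_2 n)=O(n^5)$. □

## 5 Consequences

The first consequence is immediate from Theorem 2 and the remarks after Definition 1.

**Corollary 1** *Problem (1) is solvable in strongly polynomial time when $t=O(\log n/\log\log n)$. In particular this holds for k-MST with distinct edge weights whenever the first round of Borůvka's algorithm leaves $O(\log n/\log\log n)$ components.*

The dependence on $t$ cannot be made polynomial unless P = NP, since $t\le n$.

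In the conclusions of [3], the version in which the solution may contain cycles is proposed for further study. For edge weights it has the same bound.

**Corollary 2** *In an edge-weighted graph with $t$ troughs, a lightest connected subgraph with exactly $k$ edges can be found with $t!\,n^{O(1)}$ arithmetic operations.*

**Proof:**

The case $k=1$ is trivial. Otherwise this is the node-weighted $(k-1)$-cardinality tree problem in the line graph. By the remarks after Definition 1, the line graph has $t$ troughs. □

Nodes can also be prescribed, as in rooted versions of the problem.

**Corollary 3** *A lightest k-cardinality tree containing $\rho$ prescribed nodes can be found, if one exists, with $(t+\rho)!\,n^{O(1)}$ arithmetic operations.*

**Proof:**

In the original instance, subtract $1+\sum_v|w(v)|+\sum_e|c(e)|$ from the weight of every prescribed node. An optimal tree now contains as many prescribed nodes as possible. All descent arcs leaving the other nodes remain. So every node can reach a former bottom or a prescribed node, and there are at most $t+\rho$ troughs. □

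The last consequence gives a rigorous counterpart to the observation in [3] that dense instances with random node weights tend to be easy.

**Corollary 4** *Fix $\varepsilon>0$. Let $G$ have minimum degree at least $\varepsilon n$, let $c=0$, and assign any $n$ distinct integers to the nodes in uniformly random order. With probability tending to 1 as $n\to\infty$, BTA runs in polynomial time for all $k$.*

**Proof:**

A node of degree $d$ is a trough with probability $1/(d+1)$, so the expected value of $t$ is at most $1/\varepsilon$. By Markov's inequality, $t\le\log n/\log\log n$ with probability tending to 1. Now apply Corollary 1. □

## 6 Conclusions

The number of troughs bounds the difficulty of the k-cardinality tree problem. For integer weights on nodes, edges or both, the superpolynomial part of the running time can be confined to a factor $t!$, without randomization and whatever the size of the weights. The result is theoretical: the polynomial factor has a high degree, and we have not implemented the algorithm.

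For a given pattern the exponential factor is at most $3^t$, as in the recursion of Dreyfus and Wagner. The rest comes from guessing how far the tree descends into each basin. We leave open whether $2^{O(t)}n^{O(1)}$ operations suffice. Since Theorem 1 does not refer to graphs, it may also be useful in other dynamic programs whose solutions are padded to an exact cardinality.
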